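# Parameter Projection Can Destroy Convergence of Geometric Adaptive Quadrotor Control on SE(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper establishes limits of the geometric adaptive position controller of Goodarzi, Lee and Lee. Its parameter projection makes the computed angular velocity jump, and a finite control moment cannot follow the jumps. We analyze their effect near straight, level flight, with diagonal inertia and an uncertain force that depends on the distance flown. For every admissible choice of gains, a bounded analytic regressor and a small parameter bound $B$ produce a sustained oscillation from an open set of initial states, even when the true disturbance is zero. This contradicts the published convergence result. For one parameter acting along a fixed axis, with regressor frequency scale $\nu$, bounded adaptation gain $\gamma$ and small $B\nu^2$, the worst ultimate error is zero when $\gamma\nu$ is small and has exact order $B\nu^2$ when $\gamma\nu$ is large. With two parameters and the true value on the projection boundary, Lyapunov stability fails at every adaptation gain for some regressors arbitrarily close to a constant.*

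## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ J,\ g$ | Mass, inertia matrix, gravitational acceleration |
| $x,\ v,\ R,\ \Omega$ | Position, velocity, attitude, body angular velocity |
| $f,\ M$ | Thrust and control moment |
| $R_c,\ \Omega_c$ | Computed attitude and angular velocity |
| $\tau=e_2\cdot x$ | Distance along the commanded path |
| $W\in\mathbb R^{3\times P}$ | Known regressor |
| $\theta,\ \bar\theta,\ \tilde\theta$ | Parameter, estimate, and error $\theta-\bar\theta$ |
| $B,\ \gamma$ | Parameter bound and adaptation gain |
| $z\in\mathbb R^{12}$ | Tracking error |

## 1 Introduction

A quadrotor unmanned aerial vehicle (UAV) accelerates sideways by tilting its thrust. Geometric controllers therefore compute a desired force, convert it to a desired attitude, and feed two derivatives of that attitude forward to the control moment [2]. Any adaptive term in the desired force is differentiated twice.

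Goodarzi, Lee and Lee [1] add such a term and confine its parameter estimate to a ball by the classical discontinuous projection [3]. Their Proposition 3 asserts Lyapunov stability and convergence of the tracking errors for bounded regressors, with no restriction on the adaptation gain.

It is well known that a discontinuous projection obstructs backstepping proofs. Continuous projections [4,5] and smoother ones [6,7] are available, and a recent design for fully actuated multirotors uses a barrier-based projection [8]. Lopez [9] discusses the practical cost of differentiating feedforward terms in cascaded flight control. The classical instability examples of adaptive control rely on unmodeled dynamics [10,11]. We know of no earlier example in which the discontinuity of the projection destroys convergence for an exactly modeled plant, and no earlier sharp estimate of the resulting error.

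The mechanism is as follows. When the estimate reaches the boundary of the ball, its velocity jumps, and so does the angular velocity error. The Lyapunov calculation in [1] covers only the time between these events. The jumps may be individually tiny, but they can occur rapidly and with a common sign. They then act as a relay in feedback with a system of relative degree three.

For the flight condition of Section 2, we prove four results.

1. For every admissible choice of gains, convergence can fail on an open set, with one parameter and no true disturbance.
2. With one parameter, local stability and convergence are recovered if the adaptation gain is below a constant divided by the regressor's rate of variation. This order is optimal.
3. If that parameter acts along a fixed axis, the ultimate error is locally at most of order $B\nu^2$, and the example attains this order.
4. With two parameters and the true value on the boundary, neither a small adaptation gain nor small derivatives of the regressor guarantee stability.

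Two classical ideas are used in the constructions. Relay feedback tends to oscillate at a phase crossover frequency [12], and slow adaptation drifts in the wrong direction when an averaged positivity condition fails [11].

Section 2 gives the model, and Section 3 derives the error dynamics with jumps. Sections 4 and 5 treat one and two parameters, and Section 6 evaluates the oscillation for the vehicle of [1]. Proofs are in the appendices.

## 2 QUADROTOR DYNAMICS MODEL

Let $e_1,e_2,e_3$ be the standard basis, with $e_3$ pointing down, and let $\hat ab=a\times b$. We consider

$$
\begin{aligned}
\dot x&=v, & m\dot v&=mge_3-fRe_3+W(\tau)\theta,\\
\dot R&=R\hat\Omega, & J\dot\Omega+\Omega\times J\Omega&=M,
\end{aligned}\tag{1}
$$

where $J=\operatorname{diag}(J_1,J_2,J_3)$, the regressor $W$ is smooth, and

$$\|W\|\le1,\qquad \|\theta\|\le B .$$

The command is $x_d(t)=te_2$, with heading $e_1$. This is a special case of [1], which also permits dependence on the full state and an uncertain moment. Counterexamples in this setting are therefore counterexamples there. Our positive results are claimed only in this setting.

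We fix $m,g,J$, positive gains $k_x,k_v,k_R,k_\Omega,c_1$ with $k_v>mc_1$, and an arbitrary $\bar\gamma>0$. The adaptation gain satisfies $0<\gamma\le\bar\gamma$. Positive constants $C,c,\alpha,\delta$ depend only on these fixed data, and $C,c$ may change from line to line. A prime on a regressor denotes $d/d\tau$.

## 3 POSITION CONTROLLED FLIGHT MODE

### 3.1 Tracking Errors

Define

$$
e_x=x-x_d,\qquad e_v=v-\dot x_d,\qquad s=e_v+c_1e_x,
$$

$$
N=k_xe_x+k_ve_v+W\bar\theta+mge_3 .
$$

The third column of $R_c\in\mathsf{SO}(3)$ is $N/\|N\|$. Its first column is the normalized projection of $e_1$ onto $N^\perp$. With $\hat\Omega_c=R_c^T\dot R_c$ and $Q=R_c^TR$, put

$$
e_R=\tfrac12(Q-Q^T)^\vee,\qquad e_\Omega=\Omega-Q^T\Omega_c .
$$

We write $z_a=(e_R,e_\Omega)$ and $z=(e_x,e_v,z_a)$. Whenever $z$ is assumed small, $Q$ is understood to be near $I$.

### 3.2 Tracking Controller

For (1), the controller of [1] is

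$$
\begin{aligned}
f&=N\cdot Re_3,\\
M&=-k_Re_R-k_\Omega e_\Omega+(Q^T\Omega_c)\times JQ^T\Omega_c+JQ^T\dot\Omega_c ,
\end{aligned}\tag{2}
$$

with $\|\bar\theta(0)\|\le B$ and

$$
\dot{\bar\theta}=\begin{cases}
\gamma(I-nn^T)W^Ts&\text{if }\|\bar\theta\|=B\text{ and }\bar\theta^TW^Ts>0,\\
\gamma W^Ts&\text{otherwise,}
\end{cases}\tag{3}
$$

where $n=\bar\theta/\|\bar\theta\|$.

We give the controller the exact values of $\Omega_c$ and $\dot\Omega_c$ on each branch of (3), including the true acceleration and jerk. A *solution* is an absolutely continuous curve $(x,v,R,\Omega,\bar\theta)$ satisfying (1)–(3) almost everywhere. Thus $M$ is an ordinary function of time, with no Dirac impulses, and it is applied without saturation or delay.

The gain inequalities in [1, Proposition 3] imply $k_v>mc_1$. They involve neither $\gamma$ nor derivatives of $W$, and they remain valid when $B$ is decreased. The analysis there also uses positive bounds on the position error, attitude error and commanded angular velocity. In our counterexamples $B$, $z$ and $\Omega_c$ can be made as small as desired, so all these requirements are met.

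### 3.3 Impacts of the Estimate

An *impact* is a time $t_k>0$ at which $\bar\theta$ reaches the sphere $\|\bar\theta\|=B$ from inside with $\bar\theta^TW^Ts>0$. At an impact, $\dot N$ jumps by $-j_k$, where

$$
j_k=\gamma\,(Wn\cdot s)\,Wn\big|_{t_k}.\tag{4}
$$

Let $\mu$ be the vector measure with mass $j_k$ at each $t_k$. We take $z$ to be right-continuous.

Write the linear system

$$
\begin{aligned}
\dot e_x&=e_v,& m\dot e_v&=-k_xe_x-k_ve_v+mg\,e_3\times e_R+d,\\
\dot e_R&=e_\Omega,& \dot e_\Omega&=-J^{-1}(k_Re_R+k_\Omega e_\Omega)+\frac{e_3\times u}{mg}
\end{aligned}\tag{5}
$$

as $\dot z=\mathcal Az+\mathcal Ed+\mathcal Bu$. The matrix $\mathcal A$ is Hurwitz, since (5) is a cascade of damped oscillators.

**Proposition 1 (Error Dynamics with Impacts).** *Suppose that $\|W'\|\le\nu$ with $\nu\ge1$. Solutions exist and can be continued while $\|z\|+B\nu$ stays below a fixed positive constant. In that region, every solution satisfies*

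$$
dz=(\mathcal Az+\mathcal EW\tilde\theta+r)\,dt+(\mathcal B+r_1)\,d\mu ,\tag{6}
$$

*where only $e_\Omega$ jumps, $\frac12\le\dot\tau\le2$, and*

$$
\begin{gathered}
\|r\|\le C(\|z\|+B\nu)\|z_a\|,\qquad \|r_1\|\le C(\|z(t^-)\|+B),\\
\|\Omega_c\|+\|\dot s\|+\|\ddot s\|\le C(\|z\|+B\nu).
\end{gathered}\tag{7}
$$

*Proof.* See Appendix A.

The last term of (6) is absent from the error dynamics in [1]. The results below hold for every solution from the stated initial conditions, so uniqueness is not needed.

## 4 ONE UNKNOWN PARAMETER

### 4.1 A Sustained Oscillation

Suppose for a moment that $W=\sin(\nu t)e_1$ and that $s_1=e_1\cdot s$ is a positive constant, with $\gamma s_1\gg B\nu$. After each zero of the sine, the estimate crosses $[-B,B]$ quickly. During the crossing, the slope of $\bar\theta\sin\nu t$ rises from about $-B\nu$ to $5B\nu$. At impact it drops to $B\nu$.

The moment (2) reproduces the rise and omits the drop. This happens $\nu/\pi$ times per unit time, so $\mu$ acts like the input $(4/\pi)B\nu^2\operatorname{sgn}(s_1)\,e_1$. We now turn this observation into an example for the nonlinear system.

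The transfer function of (5) from $u_1$ to $s_1$ is $-G$, where

$$
G(\lambda)=\frac{J_2(\lambda+c_1)}{(m\lambda^2+k_v\lambda+k_x)(J_2\lambda^2+k_\Omega\lambda+k_R)} .
$$

The phase of $G(i\omega)$ moves continuously from $0$ to $-3\pi/2$. Hence we can fix $\omega>0$ such that $G(i\omega)$ is real and negative.

Let $z^*$ be the periodic response of (5) to $d=0$ and $u=(4/\pi)\cos(\omega t)e_1$. It satisfies

$$
s_1^*(t)=\frac4\pi|G(i\omega)|\cos\omega t .
$$

Its position error is a sinusoid along $e_1$ of amplitude

$$
\frac{4|G(i\omega)|}{\pi\sqrt{\omega^2+c_1^2}} .\tag{8}
$$

**Proposition 2 (Failure of Convergence).** *For every $\eta>0$ there is $K$, depending only on $\eta$ and the fixed data, with the following property. Let $\nu$ be a positive integer multiple of $2\omega$, and suppose that*

$$
W(\tau)=\cos(\omega\tau)\sin(\nu\tau)\,e_1,\qquad \gamma\nu\ge K,\qquad \rho:=B\nu^2\le 1/K .
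$$

*For any $\theta\in[-B,B]$, every solution starting in the nonempty open set*

$$
\|z(0)-\rho z^*(0)\|<\rho/K,\qquad |\tau(0)|<\nu^{-2},\qquad |\bar\theta(0)|<B
$$

*exists for all $t\ge0$ and satisfies*

$$
\|z(t)-\rho z^*(t)\|\le\eta\rho .
$$

*In particular, for small $\eta$, neither the position error nor the attitude error converges to zero.*

*Proof.* See Appendix B.

For any $\gamma>0$, the hypotheses are met by taking $\nu$ large and then $B$ small. The convergence assertion of [1, Proposition 3] therefore fails for every admissible choice of gains.

One may take $\theta=\bar\theta(0)=0$. There is then no disturbance and the initial estimate is exact. With adaptation switched off, the same initial errors would decay exponentially. One may also fix a small $\rho$ and let $\nu\to\infty$. All permitted uncertain forces then tend to zero in $C^1$, while the oscillation keeps its amplitude.

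### 4.2 Matching Bounds

The next two propositions show that both scales in the example, $\gamma\sim1/\nu$ and $\|z\|\sim B\nu^2$, are optimal.

**Proposition 3 (Convergence under Slow Adaptation).** *There is $\delta>0$ with the following property. Let $P=1$ and $\|W'\|\le\nu$, with $\nu\ge1$. If $\gamma\nu$, $B\nu$ and $\|z(0)\|$ are at most $\delta$, then every solution exists for all $t\ge 0$, $z(t)\to0$, and*

$$
\sup_{t\ge0}\left(\|z\|^2+\frac{\tilde\theta^2}{\gamma}\right)\le C\left(\|z(0)\|^2+\frac{\tilde\theta(0)^2}{\gamma}\right).
$$

*Proof.* See Appendix C.

For $\nu\ge1$, let $\mathcal W_\nu$ consist of the regressors $W=w(\tau)a$, where $a$ is a constant unit vector and

$$|w|\le1,\qquad |w'|\le\nu,\qquad |w''|\le\nu^2 .$$

**Proposition 4 (Ultimate Bound).** *There is $\delta>0$ with the following property. If $W\in\mathcal W_\nu$, $B\nu^2\le\delta$ and $\|z(0)\|\le\delta$, then for every $\gamma\le\bar\gamma$, every solution exists for all $t\ge0$ and satisfies*

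$$
\sup_{t\ge0}\|z\|\le C(\|z(0)\|+B\nu^2),\qquad \limsup_{t\to\infty}\|z\|\le CB\nu^2 .
$$

*Proof.* See Appendix D.

Fix a $\delta$ that works in both propositions. Let $E(\gamma,\nu,B)$ be the supremum of $\limsup_{t\to\infty}\|z(t)\|$ over $W\in\mathcal W_\nu$, $|\theta|\le B$, and all solutions with $\|z(0)\|\le\delta$. For a sufficiently large constant $K$, and $B\nu^2\le1/K$, we obtain

$$
\boxed{\;
\begin{aligned}
E&=0&&\text{if }\gamma\nu\le\delta,\\
cB\nu^2\le E&\le CB\nu^2&&\text{if }\gamma\nu\ge K .
\end{aligned}\;}\tag{9}
$$

For the lower bound, apply Proposition 2 with the largest multiple of $2\omega$ not exceeding $\nu-\omega$. The resulting regressor belongs to $\mathcal W_\nu$.

Without adaptation, (6) gives an ultimate error of $O(B)$. In the second regime of (9), adaptation thus increases the worst-case error by a factor of order at least $\nu^2$.

## 5 TWO UNKNOWN PARAMETERS

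Proposition 3 suggests repairing the result of [1] by bounding the adaptation gain and the derivatives of the regressor. This is impossible for $P=2$ under the hypothesis $\|\theta\|\le B$ used there.

**Proposition 5 (Instability with a Nearly Constant Regressor).** *Let $\gamma>0$, $\eta>0$ and an integer $\ell\ge0$ be given. There is a periodic analytic regressor $W:\mathbb R\to\mathbb R^{3\times2}$ with*

$$
\|W\|\le1,\qquad \big\|W-[\tfrac12e_3,\ 0]\big\|_{C^\ell}<\eta ,
$$

*such that the following holds for all sufficiently small $B$. If $\theta=(B,0)$, the solution $z=0$, $\bar\theta=\theta$ is unstable. More precisely, there are initial states arbitrarily close to it from which $\|z\|$ reaches a fixed positive value.*

*Proof.* See Appendix E.

The error in the second parameter excites a small vertical vibration, which makes the estimate strike the boundary repeatedly. The impacts create a horizontal force that reverses the direction in which the second parameter adapts.

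The boundary assumption is needed for this local mechanism, because an estimate close to an interior $\theta$ has no impacts. Proposition 2 needs no such assumption.

## 6 NUMERICAL EXAMPLE

We evaluate the leading term of Proposition 2 for the parameters listed in [1], keeping the diagonal of the inertia matrix. In SI units,

$$
\begin{gathered}
m=0.755,\quad J_2=0.055757,\quad c_1=0.1,\\
k_x=6,\quad k_v=3,\quad k_R=0.7,\quad k_\Omega=0.12 .
\end{gathered}
$$

These give $\omega\approx4.97$ and $G(i\omega)\approx-1/63.5$. By (8) and (5), the position amplitude is about $4.0\times10^{-3}B\nu^2$ m, and the attitude amplitude is about $1.06\times10^{-2}B\nu^2$ rad.

For $B=10^{-3}$ N and $\nu=20\omega$, these expressions equal about 4 cm and $6^\circ$. They are values of the asymptotic formula and indicate scale only. We have not computed $K$ or simulated this case.

## 7 Conclusions

The projection in the geometric adaptive controller of [1] introduces an impulsive input into the error dynamics. For every admissible choice of gains, there are regressors for which this input prevents convergence. For a scalar uncertainty along a fixed axis in straight flight, (9) determines the largest safe adaptation gain and the worst local ultimate error up to constant factors. With two parameters and the true value on the boundary, even a nearly constant regressor can cause instability.

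These results concern the law (2)–(3) as written. A locally Lipschitz projection [4,5] removes the jumps. Implementations that approximate the missing impulses, for example by differencing $\Omega_c$ numerically, are different closed loops and are not analyzed here.

## Appendix A: Proof of Proposition 1

### A.1 Existence

Put $h=\bar\theta^TW^Ts$. Let $F_0$ and $F_1$ be the smooth closed-loop vector fields of the projected and unprojected branches. Define a set-valued field as follows:

- it is $F_1$ outside $\{\|\bar\theta\|\ge B,\ h\ge0\}$;
- it is $F_0$ on $\{\|\bar\theta\|>B,\ h>0\}$;
- it is the segment joining $F_0$ and $F_1$ elsewhere.

An upper semicontinuous differential inclusion with nonempty compact convex values has local solutions, which can be continued until they leave every compact set [13, §7].

If $\chi\in[0,1]$ is the weight of $F_1$ along such a solution, then $\frac d{dt}\|\bar\theta\|^2=2\gamma\chi h$. Hence the ball is invariant, and $\chi=0$ at almost every time with $\|\bar\theta\|=B$ and $h>0$. At almost every time with $h=0$ we also have $\dot h=0$. At those times the branches give the same $\dot{\bar\theta}$ and $\ddot{\bar\theta}$, so $F_0=F_1$. The curve therefore solves (1)–(3).

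### A.2 Jumps

On each component of $\{t:h(t)>0\}$, the norm $\|\bar\theta\|$ is nondecreasing. The projected branch is thus active on a final segment of the component, possibly empty, which ends when $h=0$. Moreover,

$$
\dot{\bar\theta}=\gamma W^Ts-\gamma B^{-2}h\bar\theta\,\mathbf 1_{\rm projected}.
$$

The function $h$ is locally Lipschitz and the segments are disjoint, so the values $h(t_k)$ are locally summable. Consequently $\dot{\bar\theta}$ is the sum of an absolutely continuous function and its jumps at impacts. These jumps give (4).

The attitude $R_c$ is a smooth function of $N$ near $mge_3$. Hence $\Omega_c=\Lambda(N)\dot N$ for a smooth matrix $\Lambda$ with $\Lambda(mge_3)=\hat e_3/(mg)$. Since $\Omega$ and $Q$ are continuous,

$$
e_\Omega(t_k)-e_\Omega(t_k^-)=Q^T\Lambda(N)j_k .
$$

This is the measure term in (6), with the stated bound on $r_1$.

### A.3 Continuous Part

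Substituting (2) into (1) gives, almost everywhere,

$$
\begin{aligned}
m\dot e_v&=-k_xe_x-k_ve_v+W\tilde\theta+\|N\|R_c\big(e_3-(e_3\cdot Qe_3)Qe_3\big),\\
\dot e_R&=\tfrac12(\operatorname{tr}[Q]I-Q^T)e_\Omega,\\
J\dot e_\Omega&=-k_Re_R-k_\Omega e_\Omega+\big(Je_\Omega+(2J-\operatorname{tr}[J]I)Q^T\Omega_c\big)\times e_\Omega .
\end{aligned}
$$

Also $\dot\tau=1+e_2\cdot e_v$, and

$$\dot N=k_xe_v+k_v\dot e_v+\dot\tau W'\bar\theta+W\dot{\bar\theta}=O(\|z\|+B\nu).$$

The same bound follows for $\Omega_c$ and $\Omega$. Differentiating the force equation in (1) then gives it for $\ddot s$. Expanding $Q=I+\hat e_R+O(\|e_R\|^2)$ yields (6) and (7). ∎

### A.4 A Consequence

Suppose that $\|z\|\le S$ on $[t_0,t)$, and that $\sum\|j_k\|\le\bar\mu$ on every subinterval of $(t_0,t]$ of length at most one. Variation of constants gives

$$
\|z(t)\|\le Ce^{-\alpha(t-t_0)}\|z(t_0)\|+C\big(B+(S+B\nu)S+\bar\mu\big).\tag{10}
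$$

We will use such estimates in first-exit arguments. They include any jump at time $t$, because $j_k$ depends only on continuous variables. By right-continuity, a strict improvement of the assumed bound rules out a first exit.

## Appendix B: Proof of Proposition 2

### B.1 Impact Estimates for One Parameter

Let $P=1$ and $y=W\cdot s$, so that $\|j_k\|\le\gamma|y(t_k)|$. Let $t_k^0$ be the last zero of $y$ before $t_k$, or $0$ if there is none. Call $I_k=(t_k^0,t_k)$ the *approach interval*.

Each interval on which $y\neq0$ contains at most one impact, so the $I_k$ are disjoint. On $I_k$ the estimate is monotone and unprojected. Therefore

$$
\gamma\int_{I_k}|y|\,dt\le2B .\tag{11}
$$

**Lemma 1.** *The following estimates hold.*

*(i) For $t'<t''$,*

$$\sum_{t'<t_k\le t''}|y(t_k)|\le|y(t')|+\int_{t'}^{t''}|\dot y|\,dt .$$

*(ii) If $y(t_k^0)=0$, then $\|j_k\|\le2\big(\gamma B\sup_{I_k}|\dot y|\big)^{1/2}$.*

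*(iii) Let $W=wa$ with $a$ a constant unit vector, regard $w$ as a function of time along the solution, and put $\sigma=a\cdot s$. If*

$$
|\sigma(t_k)|>2\int_{I_k}|\dot\sigma|\,dt,\tag{12}
$$

*then*

$$
\|j_k\|\le\gamma|\sigma(t_k)|\,w(t_k^0)^2+8B\sup_{I_k}|\dot w| .
$$

*In this case, $y(t_k^0)=0$ implies $w(t_k^0)=0$.*

*Proof.* For (i), integrate $\dot y$ over the disjoint sets $I_k\cap(t',t'')$. For (ii), use $y(t_k)^2=2\int_{I_k}y\dot y\,dt$ and (11).

For (iii), condition (12) gives $|\sigma|\ge|\sigma(t_k)|/2>0$ on the closure of $I_k$. This proves the last assertion and, by (11), gives $\gamma|\sigma(t_k)|\int_{I_k}|w|\,dt\le4B$. Now use $j_k=\gamma w(t_k)^2\sigma(t_k)a$ and

$$w(t_k)^2=w(t_k^0)^2+2\int_{I_k}w\dot w\,dt .\qquad\blacksquare$$

### B.2 Average of the Impacts

It suffices to treat small $\eta$. Constants $C$ are independent of $\eta$. The symbol $o(1)$ denotes a quantity tending to zero uniformly as $K\to\infty$ with $\eta$ fixed. In this limit $\gamma\nu\to\infty$, $\nu\to\infty$ and $\rho\to0$. Proposition 1 applies because $\|W'\|\le2\nu$.

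Put $Z=z/\rho-z^*$ and $\sigma=s_1$. Suppose that $\|Z\|\le\eta$ on $[0,t_*)$. On this interval,

$$
\begin{gathered}
\sigma=\rho\big(s_1^*+O(\eta)\big),\qquad |\dot\sigma|\le C\rho,\\
\tau=t+O(\rho),\qquad \dot\tau=1+O(\rho).
\end{gathered}\tag{13}
$$

Divide $[0,t_*]$ into *cells* at the times when $\nu\tau$ is a multiple of $\pi$. A complete cell has length $(1+o(1))\pi/\nu$. Since $\nu$ is a multiple of $2\omega$, the function $w=\cos(\omega\tau)\sin(\nu\tau)$ has no zero inside a cell.

**A bound for every cell.** Let $b$ be the maximum of $|\cos\omega\tau|$ on a cell. We claim that

$$
\sum_{\rm cell}\|j_k\|\le CB(\nu b+1).\tag{14}
$$

If $\min|\sigma|>2\int|\dot\sigma|\,dt$ on the cell, there is at most one impact, and Lemma 1(iii) gives (14). The first cell is of this kind, because $s_1^*(0)>0$. Its additional term is at most $C\rho\nu^{-2}=CB$, since $|\tau(0)|<\nu^{-2}$.

Otherwise $|\sigma|\le C\rho/\nu$ throughout the cell, so $\int|\dot y|\,dt\le C\rho/\nu$. Here $y$ vanishes at the start of the cell and $\|j_k\|\le\gamma b|y(t_k)|$. Lemma 1(i) gives (14), because $\rho/\nu=B\nu$.

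**Cells away from the zeros of the envelope.** By (13), there is a constant $C_1$ such that $|\cos\omega t|\ge C_1\eta$ implies

$$|\sigma|\ge\eta\rho,\qquad \operatorname{sgn}\sigma=\operatorname{sgn}\cos\omega t .$$

Call a complete cell *good* if its predecessor is complete and $|\cos\omega t|\ge C_1\eta$ on both. On each of the two cells,

$$
\gamma\int|y|\,dt\ge c\,\gamma\nu\eta^2B>2B ,
$$

and the signs of $y$ on them are opposite. The estimate therefore starts a good cell at one endpoint of $[-B,B]$ and has exactly one impact, at the other endpoint.

On a good cell, $\sigma=\sigma_0(1+o(1))$ and $\cos\omega\tau=b_0(1+o(1))$, where the constants $\sigma_0,b_0$ have the same sign. Let $\phi$ be the increase in $\nu\tau$ from the start of the cell to the impact. Equality holds in (11), so

$$
\frac{\gamma|\sigma_0b_0|}{\nu}(1-\cos\phi)=2B(1+o(1)).
$$

It follows that $\phi=o(1)$, and

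$$
\begin{aligned}
j_k&=\gamma\sigma_0b_0^2\sin^2\!\phi\,(1+o(1))\,e_1\\
&=4B\nu b_0(1+o(1))\,e_1\\
&=\rho\left(\frac4\pi\int_{\rm cell}\cos\omega t\,dt+\frac{o(1)}{\nu}\right)e_1 .
\end{aligned}
$$

**The remaining cells.** Apart from the first two cells and the last, each cell that is not good has $b\le C\eta$. There are at most $C\eta\nu$ such cells per unit time. By (14), they contribute at most $(C\eta^2+o(1))\rho$ per unit time. The integral of $\rho|\cos\omega t|$ over them obeys the same bound. Any fixed number of cells or partial cells contributes $O(\rho/\nu)$.

Thus every interval $I\subset(0,t_*]$ of length at most one satisfies

$$
\left\|\frac{\mu(I)}\rho-\frac4\pi\int_I\cos\omega t\,dt\;e_1\right\|\le C\eta^2+o(1),
\qquad \sum_{t_k\in I}\|j_k\|\le C\rho .\tag{15}
$$

### B.3 Persistence of the Oscillation

Divide (6) by $\rho$ and subtract the equation for $z^*$. We have $W\tilde\theta/\rho=O(\nu^{-2})$, $r/\rho=O(\rho)$ and $r_1=O(\rho)$, so these terms contribute $o(1)$ to $Z$.

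Convolve the remaining measure with $e^{\mathcal At}\mathcal B$, and integrate by parts on successive unit intervals. By (15),

$$
\|Z(t_*)\|\le C/K+C\eta^2+o(1).
$$

This is less than $\eta/2$ if $\eta$ is small and then $K$ is large. There is no first exit, and the solution is global.

Finally, for $|\bar\theta|<B$, the variables $(z,\bar\theta)$ are smooth local coordinates on the state space. Since $e_2\cdot e_x^*=0$, the stated initial set is open and nonempty. ∎

## Appendix C: Proof of Proposition 3

We first bound the solution, then estimate each impact by the tracking error that precedes it.

### C.1 A Preliminary Bound

Equation (6) gives

$$
\dot y=\frac{\|W\|^2}{m}\tilde\theta+O(\nu\|z\|).\tag{16}
$$

While $\|z\|\le S$, Lemma 1(i) permits $\bar\mu=C\gamma(\nu S+B)$ in (10). For small $\delta$, a first-exit argument gives $\|z\|\le C(\|z(0)\|+B)\le C\delta$ for all time.

### C.2 Attitude Errors

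Consider an impact at $\bar\theta=B$, the other case being symmetric. Put $I_k'=I_k\cap[t_k-1,t_k]$. On $I_k'$ we have $y>0$ and

$$
\tilde\theta(t)\le B-\bar\theta(t)=\gamma\int_t^{t_k}y\,dt'\le C\int_{I_k'}\|z\|\,dt' .
$$

If $I_k'$ has length one or starts at a zero of $y$, its closure contains a point where $y\le\int_{I_k'}y\,dt$. Integrate (16) from that point to $t_k$, using this upper bound for $\tilde\theta$. We obtain

$$
\|j_k\|\le\gamma y(t_k)\le C\gamma\nu\int_{I_k'}\|z\|\,dt .
$$

At most one impact is not covered. It has $t_k^0=0$ and $t_k<1$, and it obeys the same bound with $C\|z(0)\|$ added.

The attitude block of $\mathcal A$ is Hurwitz, and its remainder in (6) is $O(\delta\|z_a\|)$. The intervals $I_k'$ are disjoint and have length at most one. Hence, after decreasing $\alpha$ if necessary,

$$
\|z_a(t)\|\le Ce^{-\alpha t}\|z(0)\|+C\delta\int_0^te^{-\alpha(t-t')}\|z(t')\|\,dt' .\tag{17}
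$$

Young's convolution inequality gives

$$
\int_0^t\|z_a\|^2\le C\|z(0)\|^2+C\delta^2\int_0^t\|z\|^2 .\tag{18}
$$

### C.3 Complete System

Put $k=k_v-mc_1>0$ and

$$
V=\frac m2\|s\|^2+\frac{k_x+c_1k}2\|e_x\|^2+\frac{\tilde\theta^2}{2\gamma}.
$$

This function does not jump. The projection satisfies $\tilde\theta(y-\dot{\bar\theta}/\gamma)\le0$, so

$$
\dot V\le-k\|e_v\|^2-c_1k_x\|e_x\|^2+C\|s\|\|z_a\| .
$$

Integrating and using (18), we find for small $\delta$ that

$$
V(t)+c\int_0^t\|z\|^2\le C\left(\|z(0)\|^2+\frac{\tilde\theta(0)^2}\gamma\right).
$$

Together with (17), this proves the stability estimate. It also gives $z\in L^2$, so (17) implies $z_a\to0$. The errors $e_x,e_v$ are square integrable and have bounded derivatives, so they tend to zero as well. ∎

## Appendix D: Proof of Proposition 4

Put $\rho=B\nu^2$. Only the first impact can have $y(t_k^0)\ne0$. Before that impact, (10) gives $\|z\|\le C(\|z(0)\|+B)$, and the impact multiplies $\|z\|$ by at most a constant. Restarting there if necessary, we may assume that $y(t_k^0)=0$ for every impact.

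### D.1 Total Impact per Unit Time

Suppose that $\|z\|\le S$ on a time interval, where $S\ge\rho$ is small. By (7),

$$
|\sigma|+|\dot\sigma|+|\ddot\sigma|\le CS,\qquad |\dot y|\le C\nu S .
$$

Consider impacts in a window of length at most one whose approach intervals lie in that time interval. Fix $\varepsilon\in(0,1)$ and divide them into three groups.

**Long approaches.** At most $1+1/\varepsilon$ impacts have $|I_k|\ge\varepsilon$. By Lemma 1(ii), their total size is at most $C\sqrt{\rho S}/\varepsilon$.

The remaining approach intervals lie in a single interval $I$ of length at most two, on which the above bounds hold.

**Short approaches satisfying (12).** By Lemma 1(iii), each starts at a zero of $w$. They therefore lie in distinct components of $\{\tau:w(\tau)\ne0\}$.

On a component of finite length $L$, Rolle's theorem gives $|w'|\le\nu^2L$. All but at most one of these components lie in $\tau(I)$, which has length at most four. On the possible remaining component, $|w'|\le\nu$. Lemma 1(iii) bounds the total size by $CB(\nu^2+\nu)\le C\rho$.

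**Short approaches violating (12).** On each such interval,

$$|\sigma|\le3\int_{I_k}|\dot\sigma|\,dt\le\sigma_*:=C\varepsilon S,\qquad \|j_k\|\le2\gamma\int_{I_k}|\dot\sigma|\,dt .$$

Let $\varphi$ clip its argument to $[-\sigma_*,\sigma_*]$. Integration by parts gives

$$
\int_{I\cap\{|\sigma|\le\sigma_*\}}\dot\sigma^2\,dt
=\int_I\dot\sigma\,\frac d{dt}\varphi(\sigma)\,dt
\le C\sigma_*S\le C\varepsilon S^2 .
$$

By disjointness and the Cauchy–Schwarz inequality, these impacts have total size at most $C\sqrt\varepsilon\,S$.

Adding the three bounds and applying Young's inequality gives

$$
\bar\mu\le C\sqrt\varepsilon\,S+C_\varepsilon\rho ,\tag{19}
$$

where only $C_\varepsilon$ depends on $\varepsilon$.

### D.2 Bounds on the Error

Choose $\varepsilon$ small and then $\delta$ small. Equations (10) and (19) give

$$
\|z(t)\|\le Ce^{-\alpha(t-t_0)}\|z(t_0)\|+\tfrac12S+C\rho .\tag{20}
$$

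A first-exit argument, with $t_0=0$ and $S$ a sufficiently large fixed multiple of $\|z(0)\|+\rho$, proves global existence and the uniform bound.

Now take $S$ slightly larger than $\max\{\rho,\limsup\|z\|\}$. Either impacts eventually cease, or disjointness forces $t_k^0\to\infty$ as $t_k\to\infty$. In both cases (20) applies for sufficiently large $t_0$. Hence $\limsup\|z\|\le S/2+C\rho$. Letting $S$ decrease to the stated maximum proves the ultimate bound. ∎

## Appendix E: Proof of Proposition 5

We choose a large number $F$, a large frequency $\beta$, a small $\varepsilon$, and a small $B$, in that order. Here $o(1)$ refers to $\beta\to\infty$ with $F$ fixed.

### E.1 Construction

Put $Y(\phi)=\frac14+\frac12\cos\phi$. There is a unique $\phi_0\in(4\pi/3,2\pi)$ such that

$$\int_{2\pi/3}^{\phi_0}Y\,d\phi=0 .$$

Indeed, the integral is negative at $4\pi/3$, positive at $2\pi$, and increasing in between. Set $y_0=Y(\phi_0)>0$.

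Let $\xi$ be the periodic solution of $\dot\xi+c_1\xi=\frac12+\cos\beta t$. Both $\xi$ and $\dot\xi$ are bounded uniformly in $\beta\ge1$. Define

$$
\begin{gathered}
d(t)=e_1+(m\ddot\xi+k_v\dot\xi+k_x\xi)e_3,\\
a=\frac12e_3+\frac{2\pi F}{\gamma y_0\beta}e_1,\qquad W(\tau)=[\,a,\ \varepsilon d(\tau)\,].
\end{gathered}
$$

For large $\beta$ and small $\varepsilon$, this regressor has the required norms and satisfies $\|W'\|\le1$. Also $d=O(\beta)$.

Let $z^\circ$ be the periodic response of (5) to $d(t)$ and $u=Fe_1$. It is bounded uniformly in $\beta$, and

$$
s_3^\circ=\frac12+\cos\beta t,\qquad s_1^\circ=\frac{c_1}{k_x}\left(1-\frac{J_2F}{k_R}\right).\tag{21}
$$

Put $p=-\bar\theta_2$ and $q=B-\|\bar\theta\|$. At a time $t_0\in(2\pi/\beta)\mathbb Z$, set $\zeta=\varepsilon p(t_0)$ and $Z=z/\zeta-z^\circ$. Let $Z_v$ consist of the vertical position and velocity components of $Z$. These components form a decoupled block of $\mathcal A$.

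Suppose that at $t_0$,

$$
q=0,\qquad 0<p\le\varepsilon^2B,\qquad \|Z\|\le1,\qquad \|Z_v\|\le\beta^{-1/2}.\tag{22}
$$

Let $C_0=\sup_{t\ge0}\|e^{\mathcal At}\|$. Choose $T_0\ge1$ with $\|e^{\mathcal At}\|\le1/4$ for $t\ge T_0$, and a multiple $T\in[T_0,T_0+1]$ of $2\pi/\beta$. We show that $p$ grows over $[t_0,t_0+T]$ while the other conditions in (22) are reproduced.

### E.2 Motion over One Interval

Work up to the first exit from the bounds

$$
\begin{gathered}
\|Z\|\le C_0+1,\qquad \|Z_v\|\le(C_0+1)\beta^{-1/2},\\
q\le\gamma\zeta/\beta,\qquad |p-p(t_0)|\le\varepsilon p(t_0).
\end{gathered}\tag{23}
$$

Call a term *negligible* if its ratio to $\zeta$ can be made arbitrarily small, for fixed $F$ and $\beta$, by decreasing $\varepsilon$ and then $B$. All such estimates are uniform under (22)–(23).

We have $n=(1,0)+O(\varepsilon^2)$, $\tilde\theta_1=q+O(p^2/B)$ and $\tau-t=O(\zeta)$. Therefore

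$$
W\tilde\theta=\zeta d(t)+aq+\text{negligible},\tag{24}
$$

$$
\dot p=-\gamma\varepsilon\,d(\tau)\cdot s+O(\varepsilon^2\|s\|).\tag{25}
$$

In particular, $|p-p(t_0)|=O(\varepsilon^2\beta)\,p(t_0)$, which improves the last bound in (23).

Put $y=Wn\cdot s$. Equations (21), (23) and (6) give

$$
y=\zeta\big(Y(\beta t)+o(1)\big),\qquad \dot y=O(\beta\zeta).
$$

The gap satisfies $\dot q=-\gamma y$, except that it stays at zero when $q=0$ and $y>0$.

Consider one period starting with $q=0$. The gap opens at phase $2\pi/3+o(1)$ and reaches the maximum

$$
\frac{\gamma\zeta}{\beta}\left(\frac{\sqrt3}2-\frac\pi6+o(1)\right)<\frac{\gamma\zeta}{2\beta}.
$$

It closes at phase $\phi_0+o(1)$, with $y=\zeta(y_0+o(1))$, and stays closed until the period ends.

Any other impacts lie in a time window of length $o(1)/\beta$ around the opening. Each is followed, within that window, by an interval of contact ending at $y=0$. These intervals are disjoint, so the values of $y$ at those impacts sum to at most $\int|\dot y|\,dt=o(\zeta)$ over the window.

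By (4), the horizontal part of $\mu$ therefore has mass

$$(2\pi\zeta/\beta)\big(Fe_1+o(1)\big)$$

per period, with total variation $O(\zeta/\beta)$. The vertical part has no linear effect because $\mathcal Be_3=0$. The total variation of $\mu$ over $[t_0,t_0+T]$ is $O(\beta\zeta)$, so (7) makes the contributions of $r$ and $r_1$ negligible.

Using (24) and integrating the measure term by parts, we obtain

$$
\begin{aligned}
\|Z(t)\|&\le\|e^{\mathcal A(t-t_0)}\|+o(1),\\
\|Z_v(t)\|&\le\|e^{\mathcal A(t-t_0)}\|\,\beta^{-1/2}+O(\beta^{-1}).
\end{aligned}
$$

All bounds in (23) have now been improved, so they hold through $t_0+T$. At that time $q=0$, $\|Z\|\le1/2$ and $\|Z_v\|\le\beta^{-1/2}/2$.

Replacing $\zeta$ by $\varepsilon p(t_0+T)$ changes it by a factor $1+O(\varepsilon^2\beta)$. The conditions on $q$, $Z$ and $Z_v$ in (22) thus hold again.

### E.3 Growth of the Parameter Error

By (24), the vertical component of (6) reads

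$$
\zeta d_3=m\dot s_3+k_xe_{x,3}+(k_v-mc_1)e_{v,3}+O(\zeta/\beta).
$$

Multiply by $s_3/\zeta$ and integrate over $[t_0,t_0+T]$. The first term on the right is a total derivative, and the vertical errors are at most $C\zeta$. Hence $\int d_3s_3\,dt\le C\zeta$, with $C$ independent of $F$ and $\beta$.

By (21) and (23), it follows that

$$
\frac1\zeta\int_{t_0}^{t_0+T}d(t)\cdot s\,dt\le C-\frac{c_1J_2}{k_xk_R}F ,
$$

again with $C$ independent of $F$ and $\beta$. Choose $F$ at the outset so that the right side is at most $-2$. Replacing $d(t)$ by $d(\tau)$ changes the integral negligibly. Equation (25) then gives

$$
p(t_0+T)\ge(1+\gamma\varepsilon^2)\,p(t_0).
$$

Start with $q(0)=0$, an arbitrarily small $p(0)>0$, and $z(0)=\varepsilon p(0)z^\circ(0)$. These states satisfy (22) and approach $z=0$, $\bar\theta=\theta$ as $p(0)\to0$.

The argument repeats until $p$ exceeds $\varepsilon^2B$. At the end of that interval, $\zeta\ge\varepsilon^3B/2$ and $s_3=\zeta(3/2+o(1))$. Thus $\|z\|\ge c\,\varepsilon^3B$, a value independent of $p(0)$. ∎
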